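\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MM}{\mathsf{M}}

\title{Learning a metric-universal codebook for an arbitrary source:\\ the price is the kissing number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-rate quantization of a random vector in $\R^n$ under the error $(w-c)^\top\Sigma(w-c)$, when the encoder knows $\Sigma$ but the codebook must be chosen without it. This situation arises in weight quantization for neural networks and in clustering before metric learning. For a standard Gaussian source, one codebook is known to serve all $\Sigma$ at a price of at most $0.11$ bit per coordinate. We determine the worst-case price over all sources. We ask one codebook to match, for every $\Sigma$ and up to an additive $\delta\le 1/2$, the excess distortion probability of the best $k$-point codebook designed for $\Sigma$. In every dimension $n\ge2$, as $k\to\infty$, the number of codewords needed is $k\kappa_n/\delta$ times a factor between $(1-\delta^2)/4$ and $1/e$, where $\kappa_n$ is the strict kissing number. This fixes the price to within one bit for the whole vector. The upper bound is attained by an i.i.d.\ sample of the source, and the lower bound applies to all codebooks. For mean squared distortion we deduce a price of at most $0.401+o(1)$ bit per coordinate, at every rate and for every source with a polynomially bounded fourth moment.
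\end{abstract}

\section{Introduction}

A vector quantizer replaces a vector $w\in\R^n$ by a nearby element $c$ of a finite codebook $C$, which can be stored in $\log_2|C|$ bits \cite{GG}. In machine learning, the cost of this replacement is often a quadratic form
\begin{equation}\label{eq:metric}
|w-c|_\Sigma^2=(w-c)^\top\Sigma(w-c),
\end{equation}
where the positive semidefinite matrix $\Sigma$ describes how the vector will be used. For the weights of a neuron, $\Sigma$ is the second moment of the activations, and exploiting it is central to the compression of large language models \cite{GPTQ,OP}. There are two ways to do so.

In the first, the codebook is designed for the given $\Sigma$. This is the classical setting of rate-distortion theory and of center-based clustering. It gives the smallest error, but each new metric requires a new decoder.

In the second, the codebook is fixed in advance, and only the search for the nearest codeword uses $\Sigma$. The extra rate needed to compete with the first approach is called the \emph{price of metric universality}. Martinian, Wornell and Zamir \cite{MWZ} studied this loss for long i.i.d.\ sequences with a random distortion measure on each letter. They identified cases in which it vanishes and bounded it in others. Harbuzova, Ordentlich and Polyanskiy \cite{HOP} recently considered a single vector, a fixed rate and all matrices $\Sigma$ at once. For the source $\mathcal N(0,I_n)$ they proved that the price is at most $0.11$ bit per coordinate.

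The codebook of \cite{HOP} is Gaussian. Its distortion can be bounded for any input, but it does not benefit from clusters, sparsity or other structure, whereas a codebook designed for $\Sigma$ can exploit a different part of that structure for each metric. This leaves a basic question: what is the price for an arbitrary source, measured against the best quantizer for that source and that metric? To our knowledge, it was not known in this single-vector, fixed-rate model whether the price is bounded independently of the source and of the rate.

We answer the question for the excess distortion criterion of finite blocklength theory \cite{KV}. Specifically, we look for one codebook $C$ such that
\begin{equation}\label{eq:goal}
\Prob[\dist_\Sigma(W,C)>r]\le \Prob[\dist_\Sigma(W,C')>r]+\delta
\end{equation}
for every $\Sigma$, every $r>0$ and every codebook $C'$ with at most $k$ points. Let $\MM$ be the least size that suffices for all sources on $\R^n$. Let $\kappa_n$ be the largest number of points in the unit ball with mutual distances greater than $1$. It lies between one half of the kissing number and the kissing number.

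Our first result is that, for $n\ge2$, $0<\delta\le1/2$ and $k\to\infty$,
\begin{equation}\label{eq:headline}
\Big(\frac{1-\delta^2}{4}-o(1)\Big)\frac{k\kappa_n}{\delta}\le \MM\le\Big(\frac1e+o(1)\Big)\frac{k\kappa_n}{\delta}.
\end{equation}
The two constants differ by a factor smaller than $2$. It follows that finding the worst-case price per coordinate in high dimension is equivalent to finding the exponential growth rate of the kissing number. We obtain the same characterization when $C$ is allowed a radius $\gamma r$ in place of $r$. We also show that no bounded price is possible when $\delta=0$.

Our second result concerns how to learn $C$. The upper bound in \eqref{eq:headline} is attained, with high probability, by an i.i.d.\ sample of the source. No optimization and no example of a metric are needed. The guarantee is non-asymptotic and needs no assumption on the source. In the mean squared formulation of \cite{HOP}, it gives a price of at most $0.401+o(1)$ bit per coordinate under a fourth moment condition alone.

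Section~\ref{sec:setting} fixes the model. Section~\ref{sec:optimal} characterizes the optimal size, and Section~\ref{sec:sample} analyzes the sample codebook. Section~\ref{sec:conclusions} describes what remains open. All proofs are in the appendix.

\section{Setting the scene}\label{sec:setting}

\subsection{The source, the metrics and the loss}

A \emph{source} is a random vector $W$ in $\R^n$ with an arbitrary Borel law. A \emph{codebook} is a nonempty finite subset of $\R^n$, not necessarily contained in the support of $W$. We write $|\cdot|$ for the Euclidean norm and for cardinality, $[K]=\{1,\dots,K\}$, and $\log$ for the natural logarithm.

For $\Sigma\succeq0$ let $\dist_\Sigma(w,C)=\min_{c\in C}|w-c|_\Sigma$. The excess distortion probability at radius $r$, and its best value at radius $1$ with $k$ codewords, are
\[
L_r(C,\Sigma)=\Prob[\dist_\Sigma(W,C)>r],\qquad L_k^\star(\Sigma)=\inf_{|C'|\le k}L_1(C',\Sigma).
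\]

\begin{defn}
Let $k\ge1$, $\gamma>0$ and $\delta\ge0$. A codebook $C$ is \emph{$(k,\gamma,\delta)$-universal} for $W$ if
\begin{equation}\label{eq:universal}
L_\gamma(C,\Sigma)\le L_k^\star(\Sigma)+\delta\qquad\text{for all }\Sigma\succeq0 .
\end{equation}
We denote by $\MM_n(k,\gamma,\delta)$ the least $M$ such that every source on $\R^n$ has a $(k,\gamma,\delta)$-universal codebook with at most $M$ points, with value $+\infty$ if there is no such $M$. The \emph{price} is $\log_2(\MM_n(k,\gamma,\delta)/k)$ bits.
\end{defn}

Since $\Sigma$ can be rescaled, \eqref{eq:universal} covers all radii simultaneously. For $\gamma=1$ it is exactly \eqref{eq:goal}. We call $\gamma$ the \emph{stretch}.

\begin{example}[Weight quantization]
If a neuron with weights $w$ receives a random input $X$, then $\E_X(w^\top X-c^\top X)^2$ equals \eqref{eq:metric} with $\Sigma=\E[XX^\top]$. A universal codebook is a storage format adapted to the law of the weights and valid for all input statistics.
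\end{example}

\begin{example}[Clustering before metric learning]
The quantity $L_k^\star(\Sigma)$ is the least fraction of outliers in a $k$-center clustering of radius $1$ for the Mahalanobis metric $\Sigma$. A universal codebook is a set of prototypes that stays competitive whichever metric is learned afterwards, even if that metric depends on the prototypes.
\end{example}

\subsection{The packing numbers}

Let $\kappa_n(\gamma)$ be the largest number of points in the closed unit ball of $\R^n$ whose mutual Euclidean distances all exceed $\gamma$. We call $\kappa_n=\kappa_n(1)$ the \emph{strict kissing number}. For instance, $\kappa_2=5$ and $\kappa_3=12$. The usual kissing number $\tau_n$ is the largest number of unit vectors with mutual distances at least $1$. The classical bounds of Wyner \cite{Wyner} and of Kabatiansky and Levenshtein \cite{KL}, see \cite[Chapter~1]{CS}, are
\begin{equation}\label{eq:kissing}
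2^{(0.2075-o(1))n}\le\tau_n\le2^{(0.401+o(1))n}.
\end{equation}
We also use the elementary estimates
\begin{equation}\label{eq:kappa}
\frac{\tau_n}{2}\le\kappa_n(1)\le\tau_n,\qquad \kappa_n(\sqrt2)=n+1,\qquad \kappa_n(\gamma)\le\frac{\gamma^2}{\gamma^2-2}\quad(\gamma>\sqrt2).
\end{equation}
The last two go back to Rankin \cite{Rankin}. They are all verified in Appendix~\ref{app:packing}. For each fixed $\gamma<\sqrt2$, greedy packing of spherical caps shows that $\kappa_n(\gamma)$ grows exponentially in $n$.

\section{The optimal codebook size}\label{sec:optimal}

We first allow the designer of the codebook to know the law of $W$ exactly, and ask how many codewords are needed.

\begin{thm}\label{thm:main}
Let $n\ge2$, $\gamma>0$ and $0<\delta\le1/2$. Then
\begin{equation}\label{eq:main}
\frac{1-\delta^2}{4}\,\frac{\kappa_n(\gamma)}{\delta}
\le\liminf_{k\to\infty}\frac{\MM_n(k,\gamma,\delta)}{k}
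\le\limsup_{k\to\infty}\frac{\MM_n(k,\gamma,\delta)}{k}
\le\frac1e\,\frac{\kappa_n(\gamma)}{\delta}.
\end{equation}
Moreover, for every $k\ge1$ and an absolute constant $c_0$,
\begin{equation}\label{eq:allk}
\MM_n(k,\gamma,\delta)\le\frac{k\kappa_n(\gamma)+c_0n^2\log^2(2n/\delta)}{\delta},
\end{equation}
whereas
\begin{equation}\label{eq:zero}
\MM_n(k,\gamma,0)\ge\big\lfloor\sqrt{k/2}\big\rfloor^3 .
\end{equation}
\end{thm}

Appendix~\ref{app:lower} contains the proof. We point out some consequences and the main idea.
\begin{itemize}
\item The ratio of the outer terms in \eqref{eq:main} is at most $16/(3e)<2$. For large $k$ the price is therefore known to within one bit for the whole vector, in every dimension and for every stretch.

\item For fixed $\delta$, the term $n^2\log^2(2n/\delta)$ is $O(\tau_n)$ by \eqref{eq:kissing}. Hence \eqref{eq:kappa}, \eqref{eq:main} and \eqref{eq:allk} give, uniformly in $n\ge2$,
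\begin{equation}\label{eq:price}
\sup_{k\ge1}\ \log_2\frac{\MM_n(k,1,\delta)}{k}=\log_2\tau_n+O_\delta(1).
\end{equation}
Any bound on the growth of either side is a bound on the other.

\item There is a transition at $\gamma^2=2$, that is, at twice the squared error. For fixed $\delta$ and large $k$, the price is linear in $n$ below this value, equals $\log_2n+O(1)$ at it, and is bounded above it. A factor of two in squared error is also known to suffice when reconstructions must follow the law of the source \cite{BM}.

\item By \eqref{eq:zero}, the price at $\delta=0$ is at least $\frac12\log_2k-O(1)$, for every stretch and already in the plane. The result of \cite{HOP} is interpreted there as a net of the sphere that is nearly optimal for all Hilbert norms. General finite sets have no such net.

\item Codewords taken from the data clearly lose a factor $\kappa_n(\gamma)$ on a single optimal packing. An unrestricted codebook, however, would simply use its center. We build a source in which each point belongs to many packings, each with its own metric and its own center, and no codeword is efficient for more than two of the metrics. The construction uses a generic planar projection of a high-dimensional grid, an idea from Alon's lower bounds for $\eps$-nets \cite{Alon}.
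\end{itemize}

\section{Finding a universal codebook: the training sample}\label{sec:sample}

Suppose now that the law of $W$ is unknown and that we observe independent copies $w_1,\dots,w_M$. We use them directly as codewords:
\[
\widehat C=\{w_1,\dots,w_M\}.
\]

\subsection{Excess distortion: a bound uniform in the metric}

\begin{thm}\label{thm:sample}
Let $W$ be any source on $\R^n$. Let $k\ge1$, $\gamma>0$, $0<\delta\le1/2$ and $0<\eta<1$. If
\begin{equation}\label{eq:size}
M\ge\frac{k\kappa_n(\gamma)}{(1-\eta)e\delta},
\end{equation}
then $\widehat C$ is $(k,\gamma,\delta)$-universal for $W$, except with probability at most
\begin{equation}\label{eq:failure}
6M^{12n^2}\exp\Big(-\frac{\eta^2\delta M}{32\log(2/\delta)}\Big).
\end{equation}
\end{thm}

We prove this in Appendix~\ref{app:sample}. Together with Theorem~\ref{thm:main}, it shows that for large $k$, in the worst case over sources, full knowledge of the law saves less than one bit over storing the sample.

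For one fixed metric and in expectation, the estimate is a variant of known bounds on the missing mass \cite{BK}. Concentration for a fixed metric is studied in \cite{Maurer}, and sampling with stretch $2$ is used to test clusterability in \cite{ADPR}. Angular packing arguments for nearest neighbors go back to Stone \cite{Stone}, and the kissing number appears in this role in \cite{ZG}.

The point of Theorem~\ref{thm:sample} is that uniformity in $\Sigma$ does not change the leading constant. A direct application of the $\eps$-net theorem \cite{HW} to ellipsoids would multiply \eqref{eq:size} by a factor of order $n^2\log M$, and the resulting price would be unbounded in $k$. We avoid this loss with a high moment estimate on the vertices of a graph that are not dominated by a random set.

\subsection{Mean squared distortion: a bound at every rate}

As in \cite{HOP}, normalize $\tr\Sigma=n$ and set
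\[
D(C,\Sigma)=\frac1n\E\big[\dist_\Sigma(W,C)^2\big],\qquad D_k^\star(\Sigma)=\inf_{|C'|\le k}D(C',\Sigma).
\]

\begin{cor}\label{cor:mse}
Fix $a,b,\gamma>0$. Let $n\ge2$ and suppose that $\E|W|^4\le n^a$. For every $k\ge1$ there is a codebook $C$ such that
\[
D(C,\Sigma)\le\gamma^2D_k^\star(\Sigma)+n^{-b}\qquad\text{for all }\Sigma\succeq0\text{ with }\tr\Sigma=n,
\]
and
\[
\frac1n\log_2|C|\le\frac1n\log_2k+\frac1n\log_2\kappa_n(\gamma)+O_{a,b}\Big(\frac{\log n}{n}\Big).
\]
In particular, the extra rate is at most $0.401+o(1)$ bit per coordinate for $\gamma=1$, and it is $o(1)$ for $\gamma^2=2$.
\end{cor}

The proof is given in Appendix~\ref{app:mse}. The coordinates of $W$ may be dependent in any way, and no density is required.

\begin{rem}
The Gaussian theorem of \cite{HOP} also has an additive error. For general sources such a term is necessary. The source that proves \eqref{eq:zero} is uniform on $B^3$ points, where $B=\lfloor\sqrt{k/2}\rfloor$. Every codebook with fewer than $B^3$ points leaves one of them at distance more than $\gamma$, in a metric for which $k$ unit balls cover them all. Its mean squared distortion is then at least $\gamma^2/B^3$ times the optimum, and the construction allows $\gamma$ to be arbitrarily large.
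\end{rem}

\section{Conclusions and limitations}\label{sec:conclusions}

We determined the worst-case cost of choosing a fixed-rate codebook before the quadratic metric is known. At high rate it is $\log_2(\kappa_n/\delta)$ bits up to an additive constant, which we locate within one bit. A codebook that meets the upper bound is obtained from samples of the source alone.

The lower bound needs a very high rate. To reach a constant fraction of $\kappa_n/\delta$, our construction uses $k$ of order $\delta^{-2}\kappa_n^{O(\kappa_n)}$. Thus \eqref{eq:price} is a statement about the supremum over rates. We do not show that the kissing number is necessary at a bounded number of bits per coordinate, nor that Corollary~\ref{cor:mse} is sharp.

The exact constant in \eqref{eq:main} also remains open, as does the true exponent of $k$ when $\delta=0$. Finally, the results are information-theoretic: encoding is a nearest neighbor search in a codebook that may be exponentially large in $n$.

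\appendix
\section{Appendix}

\subsection{Packing numbers}\label{app:packing}

We verify \eqref{eq:kappa}. If $|x|,|y|\le1$ and $|x-y|>1$, then $x$ and $y$ are nonzero and form an angle larger than $\pi/3$. Normalizing the points of a packing gives $\kappa_n(1)\le\tau_n$. Conversely, at least half of a kissing configuration lies in an open half-space $\{x:\langle x,v\rangle>0\}$. For small $s>0$, these points lie in a ball centered at $sv$ of radius less than $1$. Dilating that ball to radius $1$ makes all mutual distances exceed $1$.

Points of the unit ball at distance more than $\sqrt2$ have negative inner product. At most $n+1$ vectors in $\R^n$ have pairwise negative inner products, and the regular simplex attains this number.

Finally, if $m\ge2$ points of the unit ball have mutual distances greater than $\gamma$, then
\[
m(m-1)\gamma^2<\sum_{i,j}|x_i-x_j|^2\le2m\sum_i|x_i|^2\le2m^2,
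\]
so that $m(\gamma^2-2)<\gamma^2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:lower}

The lower bounds rest on two lemmas. The first produces the factor $\kappa_n(\gamma)$ and the second the factor $1/\delta$. A \emph{Hilbert norm} is a norm $|\cdot|_\Sigma$ with $\Sigma$ positive definite.

Fix $n\ge2$ and $\gamma>0$. A \emph{$(t,s,\lambda)$-configuration} consists of a list $T$ of $t$ points of $\R^n$ and of finitely many Hilbert norms $\|\cdot\|_1,\dots,\|\cdot\|_K$ with the following properties:
\begin{enumerate}
\item[(i)] for each $j$, the list $T$ is covered by $s$ closed unit balls of $\|\cdot\|_j$;
\item[(ii)] for every $c\in\R^n$ we have $\sum_{j=1}^K\nu_j(c)\le\lambda K$, where $\nu_j(c)$ is the number of entries $w$ of $T$ with $\|w-c\|_j\le\gamma$.
\end{enumerate}

\begin{lemma}\label{lem:config}
Let $\kappa=\kappa_n(\gamma)$. For every $K\ge3$ there is a $(\kappa^K,\kappa^{K-1},1+2\kappa/K)$-configuration.
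\end{lemma}

\begin{proof}
\emph{Step 1: the points and the norms.}
Choose a set $S$ of $\kappa$ points in the unit ball and a number $\sigma>0$ such that distinct points of $S$ are at distance at least $\gamma+\sigma$. Write $\bar x$ for the first coordinate of $x\in S$. After a rotation, the map $x\mapsto\bar x$ is injective on $S$. Let $F$ be the countable field generated by these first coordinates, and choose $\theta_1,\dots,\theta_K\in\R$ algebraically independent over $F$.

Let $0<\eps<1$ be a parameter, to be taken small. Constants in $O(\cdot)$ may depend on $n,\gamma,S,K$ and $\theta$, but not on $\eps$ or on the point $c$ below. Define
\[
A_jx=(x_1,\ \theta_jx_1+\eps^jx_2,\ \eps^jx_3,\dots,\eps^jx_n),\qquad \|x\|_j=|A_j^{-1}x|.
\]
With $\varphi_j(x)=x_2-\theta_jx_1$, this reads
\begin{equation}\label{eq:norm}
\|x\|_j^2=x_1^2+\eps^{-2j}\big(\varphi_j(x)^2+x_3^2+\dots+x_n^2\big).
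\end{equation}
The list $T$ is indexed by the tuples $g=(g_1,\dots,g_K)\in S^K$, and its entries are
\[
w(g)=\sum_{l=1}^KA_lg_l .
\]
The $\|\cdot\|_j$-distance from $w(g)$ to $\sum_{l\ne j}A_lg_l$ is $|g_j|\le1$. This proves (i) with $s=\kappa^{K-1}$. Write $g\sim_jh$ if $g_l=h_l$ for all $l\ne j$. Then
\begin{equation}\label{eq:cluster}
\|w(g)-w(h)\|_j=|g_j-h_j|\le2\qquad\text{whenever }g\sim_jh .
\end{equation}

\emph{Step 2: one norm.}
Fix $c\in\R^n$, and call $g$ \emph{$j$-covered} if $\|w(g)-c\|_j\le\gamma$. Put
\[
y_j(g)=\sum_{l\ne j}\bar g_l(\theta_l-\theta_j).
\]
By the definition of $A_l$, we have $\varphi_j(w(g))=y_j(g)+O(\eps)$. Together with \eqref{eq:norm}, this gives
\begin{equation}\label{eq:line}
\varphi_j(c)=y_j(g)+O(\eps)\qquad\text{if $g$ is $j$-covered.}
\end{equation}
If $g$ and $h$ are both $j$-covered, then $y_j(g)-y_j(h)=O(\eps)$. Such differences range over a finite set that does not depend on $\eps$, so for small $\eps$ we must have $y_j(g)=y_j(h)$. Algebraic independence gives $\bar g_l=\bar h_l$ for $l\ne j$, hence $g\sim_jh$. In particular, $\nu_j(c)\le\kappa$.

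\emph{Step 3: three norms.}
Suppose that $a>b>j$, and that $g$ is $a$-covered, $h$ is $b$-covered and $f$ is $j$-covered. The linear forms satisfy
\[
(\theta_b-\theta_j)\varphi_a+(\theta_j-\theta_a)\varphi_b+(\theta_a-\theta_b)\varphi_j=0 .
\]
Evaluating at $c$ and using \eqref{eq:line}, we find that
\[
Q=(\theta_b-\theta_j)y_a(g)+(\theta_j-\theta_a)y_b(h)+(\theta_a-\theta_b)y_j(f)
\]
is $O(\eps)$. Again $Q$ ranges over a finite set independent of $\eps$, so $Q=0$ for small $\eps$.

Now $Q$ is a polynomial in $\theta_1,\dots,\theta_K$ with coefficients in $F$. By algebraic independence it is the zero polynomial. Substituting $\theta_b=\theta_a$ in it gives the polynomial identity
\[
(\theta_a-\theta_j)\sum_{l\notin\{a,b\}}(\bar g_l-\bar h_l)(\theta_l-\theta_a)=0 .
\]
Thus $g_l=h_l$ for $l\notin\{a,b\}$, and in particular $g_j=h_j$. The other two substitutions give $g_l=f_l$ for $l\notin\{a,j\}$ and $h_l=f_l$ for $l\notin\{b,j\}$. Let $u$ be obtained from $f$ by replacing its $j$-th entry with $g_j$. Then
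\[
u\sim_ag,\qquad u\sim_bh,\qquad u\sim_jf .
\]

Set $x=w(u)-c$. By \eqref{eq:cluster}, both $\|x\|_a$ and $\|x\|_b$ are at most $\gamma+2$. Since $a>b$, formula \eqref{eq:norm} shows that $\varphi_a(x)$, $\varphi_b(x)$ and $x_3,\dots,x_n$ are all $O(\eps^b)$. As $\theta_a\ne\theta_b$, it follows that $|x|=O(\eps^b)$, and so $\|x\|_j=O(\eps^{b-j})=O(\eps)$. Therefore, for small $\eps$,
\[
|f_j-g_j|=\|w(f)-w(u)\|_j\le\gamma+O(\eps)<\gamma+\sigma .
\]
By the choice of $S$, we conclude that $f_j=g_j$.

\emph{Step 4: counting.}
Fix $\eps$ small enough for Steps 2 and 3. This choice does not depend on $c$. If at most two indices satisfy $\nu_j(c)>0$, then $\sum_j\nu_j(c)\le2\kappa$. Otherwise let $a>b$ be the two largest such indices, and fix an $a$-covered $g$ and a $b$-covered $h$. For $j<b$, all $j$-covered tuples agree outside position $j$ by Step 2, and they have $g_j$ in position $j$ by Step 3. Hence $\nu_j(c)\le1$. In both cases $\sum_j\nu_j(c)\le K+2\kappa$, which is (ii).
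\end{proof}

\begin{lemma}\label{lem:amplify}
Suppose that a $(t,s,\lambda)$-configuration exists. Let $B,J\ge1$ be integers and $\delta\ge0$. If $k\ge B^2s+(J-1)Bt$, then
\[
\MM_n(k,\gamma,\delta)\ge J(1-J\delta)\,\frac{B^2t}{\lambda}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the source.}
Let $\Omega$ be a Euclidean ball centered at the origin, of radius $\rho$, that contains every $c$ with $\nu_j(c)>0$ for some $j$. Let $e_1,e_2$ be the first two coordinate vectors, and put $v_p=3\rho(p_1e_1+p_2e_2)$ for $p\in[B]^2$. The sets $v_p+\Omega$ are disjoint. Choose $H\ge1$ so large that
\begin{equation}\label{eq:H}
\|xe_1\|_j\le1\quad\text{and}\quad\|xe_2\|_j\le1\qquad\text{for all }j\text{ and all real }|x|\le3\rho B/H,
\end{equation}
and let $\Lambda=\operatorname{diag}(H,H^{-1},1,\dots,1)$. Choose $z_1,\dots,z_J\in\R^n$ so far apart that the bounded sets
\[
\Omega_{i,p}=z_i+\Lambda^i(v_p+\Omega),\qquad i\in[J],\ p\in[B]^2,
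\]
are pairwise disjoint. For $(i,p,w)\in[J]\times[B]^2\times T$ put $W_{i,p,w}=z_i+\Lambda^i(v_p+w)$. The source $W$ is the point given by a uniformly random triple. We consider the $JK$ Hilbert norms
\[
\|x\|_{i,j}=\|\Lambda^{-i}x\|_j .
\]

\emph{Step 2: codebooks that know the norm.}
Fix $(i,j)$. By property (i), the points with first index $i$ are covered by $B^2s$ unit balls of $\|\cdot\|_{i,j}$.

Let $i'>i$. Two points with first index $i'$ and the same pair $(p_1,w)$ differ by $\Lambda^{i'}(xe_2)$ with $|x|\le3\rho B$. Their distance is $\|H^{i-i'}xe_2\|_j$, which is at most $1$ by \eqref{eq:H}. So the points with first index $i'$ are covered by $Bt$ unit balls. For $i'<i$ the same holds, by grouping according to $(p_2,w)$ and using the direction $e_1$.

In total, $B^2s+(J-1)Bt\le k$ unit balls cover the source. Hence $L_k^\star=0$ for each of the $JK$ norms.

\emph{Step 3: universal codebooks.}
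Let $C$ be $(k,\gamma,\delta)$-universal for $W$. We count the tuples $(c,i,j,p,w)$ with $c\in C$ and $\|W_{i,p,w}-c\|_{i,j}\le\gamma$.

For each $(i,j)$, at most $\delta JB^2t$ triples give a point farther than $\gamma$ from $C$. So at least $(1-J\delta)B^2t$ triples with first index $i$ give a point within $\gamma$ of $C$. The count is therefore at least $JK(1-J\delta)B^2t$.

On the other hand, a codeword $c$ occurs together with $(i,p)$ only if $c\in\Omega_{i,p}$, which holds for at most one pair. For that pair it contributes
\[
\sum_{j=1}^K\nu_j\big(\Lambda^{-i}(c-z_i)-v_p\big)\le\lambda K
\]
tuples. The count is thus at most $\lambda K|C|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Let $J\ge1$ be an integer nearest to $1/(2\delta)$. Then
\[
J(1-J\delta)=\frac1{4\delta}-\delta\Big(J-\frac1{2\delta}\Big)^2\ge\frac{1-\delta^2}{4\delta}.
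\]
Fix $K\ge3$ and take the configuration of Lemma~\ref{lem:config}, for which $t/s=\kappa$. For large $k$, let $B$ be the largest integer with $B^2s+(J-1)Bt\le k$. Then $B^2s/k\to1$ as $k\to\infty$, and Lemma~\ref{lem:amplify} gives
\[
\liminf_{k\to\infty}\frac{\MM_n(k,\gamma,\delta)}{k}\ge\frac{1-\delta^2}{4\delta}\,\frac{\kappa}{1+2\kappa/K}.
\]
Letting $K\to\infty$ proves the first inequality in \eqref{eq:main}.

A single point with the Euclidean norm is a $(1,1,1)$-configuration. For $k\ge2$, Lemma~\ref{lem:amplify} with $\delta=0$ and $J=B=\lfloor\sqrt{k/2}\rfloor$ gives \eqref{eq:zero}. The case $k=1$ is trivial.

\emph{Upper bounds.} We use Theorem~\ref{thm:sample}, whose proof is independent of this subsection. Fix $\eta$ and let $M$ be the least integer satisfying \eqref{eq:size}. The bound \eqref{eq:failure} tends to $0$ as $k\to\infty$ and does not depend on the source. So $\MM_n(k,\gamma,\delta)\le M$ for large $k$. Letting $\eta\to0$ proves the last inequality in \eqref{eq:main}.

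For \eqref{eq:allk} take $\eta=1/2$. Condition \eqref{eq:size} holds if $M\ge k\kappa_n(\gamma)/\delta$. Since $6M^{12n^2}\le M^{15n^2}$ for $M\ge2$, the bound \eqref{eq:failure} is less than $1$ when
\[
\frac{M}{\log M}>x:=\frac{1920\,n^2\log(2/\delta)}{\delta}.
\]
This holds for all $M\ge3x\log x$, and $x\log x=O(n^2\log^2(2n/\delta)/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We need the Caro--Wei inequality (see \cite{AS}): a finite graph with independence number at most $\alpha$ satisfies
\begin{equation}\label{eq:CW}
\sum_v\frac1{1+\deg v}\le\alpha .
\end{equation}
Indeed, in a uniformly random order, the vertices that precede all their neighbors form an independent set, whose expected size is the left-hand side.

Write $\Gamma(v)$ for the set consisting of $v$ and its neighbors.

\begin{lemma}\label{lem:moment}
Let $G$ be a graph on $[N]$, and let $A\subseteq[N]$ induce a subgraph with independence number at most $\alpha$. Let $X$ be a uniformly random $M$-element subset of $[N]$, and set
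\[
Z=\frac1N\big|\{v\in A:\Gamma(v)\cap X=\emptyset\}\big|.
\]
Then, for every integer $q\ge1$ and every $u>0$,
\[
\E Z^q\le\Big(\frac{\alpha}{eM}+u\Big)^q+e^{-Mu}.
\]
\end{lemma}

\begin{proof}
Let $\mu(U)=|U|/N$. We first show that, for every $U\subseteq[N]$,
\begin{equation}\label{eq:onestep}
\frac1N\sum_{v\in A}e^{-M\mu(\Gamma(v)\setminus U)}\le\mu(U)+\frac{\alpha}{eM}.
\end{equation}
The vertices in $U$ contribute at most $\mu(U)$. For $v\in A\setminus U$, the number $|\Gamma(v)\setminus U|$ is at least one plus the degree of $v$ in the subgraph induced by $A\setminus U$. Using $e^{-x}\le1/(ex)$ and then \eqref{eq:CW}, these vertices contribute at most
\[
\frac1{eM}\sum_{v\in A\setminus U}\frac1{|\Gamma(v)\setminus U|}\le\frac{\alpha}{eM}.
\]
This proves \eqref{eq:onestep}.

The set $X$ avoids a fixed set $U$ with probability at most $(1-\mu(U))^M\le e^{-M\mu(U)}$. Given $v_1,\dots,v_q$, let $U_0=\emptyset$ and $U_i=\Gamma(v_1)\cup\dots\cup\Gamma(v_i)$. Expanding the power gives
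\[
\E Z^q\le N^{-q}\sum_{v_1,\dots,v_q\in A}e^{-M\mu(U_q)}.
\]
The tuples with $\mu(U_q)>u$ contribute at most $e^{-Mu}$. The remaining tuples have $\mu(U_i)\le u$ for all $i$, so they contribute at most
\[
N^{-q}\sum_{v_1,\dots,v_q\in A}\ \prod_{i=1}^q\mathbf 1\{\mu(U_{i-1})\le u\}\,e^{-M\mu(\Gamma(v_i)\setminus U_{i-1})}.
\]
Sum over $v_q$, then over $v_{q-1}$, and so on. By \eqref{eq:onestep}, each normalized sum is at most $u+\alpha/(eM)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Put $\ell=\log(2/\delta)>1$ and $\alpha=k\kappa_n(\gamma)$. We may assume that $M>8\ell/(\eta\delta)$, since otherwise \eqref{eq:failure} exceeds $1$. The events below are projections of Borel sets, so they are measurable for the completed product measure.

\emph{Step 1: reduction to a finite set.}
We use the ghost sample argument of \cite{VC}. Extend the sample to $N=M^3$ independent copies $w_1,\dots,w_N$. Let $\widehat L_r$ be the loss $L_r$ computed for their empirical measure. Let $\mathcal E$ be the event that $\widehat C$ is not universal. Let $\mathcal E'$ be the event that, for some $\Sigma\succeq0$ and some $C'$ with $|C'|\le k$,
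\[
\widehat L_\gamma(\widehat C,\Sigma)-\widehat L_1(C',\Sigma)>(1-\eta/2)\delta .
\]
Fix $w_1,\dots,w_M$ for which $\mathcal E$ holds. Then there are $\Sigma$ and $C'$, with $|C'|\le k$, such that the function
\[
f(w)=\mathbf 1\{\dist_\Sigma(w,\widehat C)>\gamma\}-\mathbf 1\{\dist_\Sigma(w,C')>1\}
\]
satisfies $\E f(W)>\delta$. Since $|f|\le1$, the average $N^{-1}\sum_{i\le N}f(w_i)$ has conditional mean greater than $\delta-2M/N$ and conditional variance at most $1/N$. By Chebyshev's inequality, with conditional probability at least $1/2$ it exceeds
\[
\delta-\frac{2M}{N}-\sqrt{\frac2N}\ge\delta-\frac4M>(1-\eta/2)\delta .
\]
Hence $\Prob(\mathcal E)\le2\Prob(\mathcal E')$.

By exchangeability, $\Prob(\mathcal E')$ does not change if $\widehat C$ is replaced by $C_X=\{w_i:i\in X\}$, where $X$ is an independent, uniformly random $M$-element subset of $[N]$. We now condition on $w_1,\dots,w_N$, so that only $X$ is random.

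\emph{Step 2: from metrics to graphs.}
For $\Sigma\succeq0$, let $G_\Sigma$ be the graph on $[N]$ that joins $i\ne j$ when $|w_i-w_j|_\Sigma\le\gamma$. This condition says that the matrix $(w_i-w_j)(w_i-w_j)^\top$ lies in the set $\{Y:\tr(\Sigma Y)\le\gamma^2\}$. These sets are half-spaces in the space of symmetric matrices, or the whole space, so their VC dimension is at most $n(n+1)/2+1\le2n^2$. A class of VC dimension $d$ cuts out at most $(m+1)^d$ subsets from $m$ points \cite[Chapter~13]{DGL}. The number of distinct graphs $G_\Sigma$ is therefore at most
\[
\Big(\binom N2+1\Big)^{2n^2}\le N^{4n^2}=M^{12n^2}.
\]

For each such graph $G$, fix a largest vertex set $A_G$ that induces a subgraph with independence number at most $\alpha$. Let $Z_G$ be the variable of Lemma~\ref{lem:moment} for $G$ and $A_G$. The set $A_G$ depends only on $G$, so no union bound over competing codebooks will be needed.

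Take any $\Sigma$ and any $C'$ with $|C'|\le k$, and let $G=G_\Sigma$. A unit ball of $|\cdot|_\Sigma$ contains at most $\kappa_n(\gamma)$ points with mutual $\Sigma$-distances greater than $\gamma$. This follows by applying $\Sigma^{1/2}$, and it also holds for singular $\Sigma$. Thus the set $\{i:\dist_\Sigma(w_i,C')\le1\}$ induces a subgraph with independence number at most $\alpha$. By the maximality of $A_G$,
\[
1-\frac{|A_G|}{N}\le\widehat L_1(C',\Sigma).
\]
Moreover, $\dist_\Sigma(w_i,C_X)>\gamma$ exactly when $\Gamma(i)\cap X=\emptyset$. Consequently,
\[
\widehat L_\gamma(C_X,\Sigma)\le1-\frac{|A_G|}{N}+Z_G\le\widehat L_1(C',\Sigma)+Z_G .
\]
So $\mathcal E'$ implies that $Z_G>(1-\eta/2)\delta$ for at least one of the graphs.

\emph{Step 3: the tail bound.}
Apply Lemma~\ref{lem:moment} with
\[
u=\frac{\eta\delta}{4},\qquad q=\Big\lfloor\frac{\eta\delta M}{8\ell}\Big\rfloor\ge1 .
\]
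By \eqref{eq:size}, $\alpha/(eM)+u\le(1-3\eta/4)\delta$. Markov's inequality gives
\begin{align*}
\Prob[Z_G>(1-\eta/2)\delta]
&\le\Big(\frac{1-3\eta/4}{1-\eta/2}\Big)^q+\Big(\frac2\delta\Big)^qe^{-\eta\delta M/4}\\
&\le e^{-\eta q/4}+e^{-\eta\delta M/8}
\le3\exp\Big(-\frac{\eta^2\delta M}{32\ell}\Big).
\end{align*}
Multiplying by the number of graphs and by the factor $2$ from Step 1 yields \eqref{eq:failure}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mse}}\label{app:mse}

Set $\delta=n^{-a-2b}/4$. Take a $(k,\gamma,\delta)$-universal codebook whose size obeys \eqref{eq:allk}, and let $C$ be obtained by adding the origin. Then $|C|\le k\kappa_n(\gamma)\,n^{O_{a,b}(1)}$, which is the stated rate.

Fix $\Sigma$ with $\tr\Sigma=n$ and $C'$ with $|C'|\le k$. For $x>0$, applying \eqref{eq:universal} to the matrix $\gamma^2\Sigma/x$ gives
\[
\Prob[\dist_\Sigma(W,C)^2>x]\le\Prob[\gamma^2\dist_\Sigma(W,C')^2>x]+\delta .
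\]
Since $0\in C$, we also have $\dist_\Sigma(W,C)^2\le n|W|^2$. By Markov's inequality, the left-hand side is thus at most $n^{a+2}/x^2$. Integrate the first bound over $(0,x_0)$ and the second over $(x_0,\infty)$, with $x_0=n\sqrt{n^a/\delta}$. We obtain
\[
nD(C,\Sigma)\le\gamma^2nD(C',\Sigma)+\delta x_0+\frac{n^{a+2}}{x_0}
=\gamma^2nD(C',\Sigma)+2n\sqrt{\delta n^a}.
\]
The last term equals $n^{1-b}$. Dividing by $n$ and taking the infimum over $C'$ proves the distortion bound. The two special cases follow from \eqref{eq:kissing} and \eqref{eq:kappa}. \qed

\end{document}
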